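# A ZERO-ONE LAW FOR MULTIPLIERS OF INFINITE DIMENSIONAL CONTROL PROBLEMS WITH AN ENERGY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state constrained maximum principle contains a measure. We determine when it is absolutely continuous inside the time interval, for two quadratic tracking problems driven by a contraction semigroup $S$ on a Hilbert space. The state starts inside the unit ball and must stay in it. For a scalar multiplicative control there is a critical time, depending only on $S$, after which the multiplier is absolutely continuous for all data, and before which it is singular for a generic initial state. For a fully distributed additive control and a unitary group with bounded damping, the multiplier is either absolutely continuous for all data or singular for generic data. The first case occurs exactly when every function $t\mapsto\|S(t)x\|^2$ has a second order Taylor expansion almost everywhere. Both cases occur for damped Schrödinger equations.

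*2020 Mathematics Subject Classification.* 49K27, 49N60, 47D06, 42B25.

*Key words and phrases.* state constraints, maximum principle, singular multiplier, contraction semigroup, maximal inequality.

## 1. Introduction

A state constraint enters the maximum principle through a measure, which drives the adjoint equation. To use the principle one would like to know that this measure has a density, since the adjoint equation is then an ordinary evolution equation. In finite dimensions this is true, away from the endpoints, for a smooth first order constraint and a cost that is strongly convex in the control.

Frankowska, Marchini and Mazzola [8] proved a normal maximum principle for semilinear evolution equations, when the constraint is invariant under the semigroup and an inward pointing condition holds. Two of their three applications concern a bound on the energy. We ask for which semigroups their measure can be replaced by a function under such a bound.

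Let $\mathbb A$ generate a contraction semigroup $S$ on a real separable Hilbert space $X$, and let $I=[0,1]$. We consider mild solutions of either of the systems

$$\dot x=\mathbb Ax+ux,\qquad u\in L^2(I,\mathbb R),\tag{1.1}$$

$$\dot x=\mathbb Ax+u,\qquad u\in L^2(I,X),\tag{1.2}$$

subject to

$$x(0)=x_0,\qquad \|x(t)\|\le1\quad\forall\,t\in I.\tag{1.3}$$

System (1.1) is that of [8, Example 5.2], with constant control coefficient, no source term and an arbitrary contraction semigroup. The problem is to minimize

$$\frac12\int_0^1\big(\|u\|^2+\|x-x_d\|^2\big)\,dt+\frac12\|x(1)-x_D\|^2 .\tag{1.4}$$

The data $(x_0,x_d,x_D)$ range over $\mathcal D=\{\|x_0\|<1\}\times L^2(I,X)\times X$. The measure of [8] is then $x\mu$, where $\mu\ge0$ is a scalar measure carried by the contact set $\mathcal C=\{t\in I:\|x(t)\|=1\}$.

The answer depends on a single number. Put $E_x(t)=\|S(t)x\|^2$ and define the *critical time*

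$$T_*=\inf\big\{T\ge0:\ \text{for every }x\in X,\ E_x\text{ is twice differentiable a.e. in }(T,\infty)\big\}\in[0,\infty].\tag{1.5}$$

Here and below, twice differentiable at a point means having a second order Taylor expansion there, and generic is meant in the sense of Baire.

For (1.1), we prove that $\mu$ is absolutely continuous on $(T_*,1)$ for all data. For generic $x_0$ and all targets, the contact times before $T_*$ form a null set, so that $\mu$ is singular there (Theorem 4.1).

For (1.2), we assume that $\mathbb A$ is skew-adjoint up to a bounded damping term. Then $T_*$ is $0$ or $\infty$. In the first case $\mu$ is absolutely continuous on $(0,1)$ for all data. In the second it is singular for generic data (Theorem 5.3). Both theorems also provide singular multipliers that are nonzero inside the interval.

For a single function, being twice differentiable almost everywhere does not prevent the second derivative from having a singular part. The criterion works because it is imposed on all orbits at once, which forces a quantitative estimate. It separates equations that agree locally: the Schrödinger equation has $T_*=0$ on $\mathbb R^N$ for smooth compactly supported damping, and $T_*=\infty$ on a torus for every nonconstant bounded damping. The conclusions cannot be refined in general. For one group with $T_*=0$, every nonnegative integrable density vanishing near $t=0$ occurs. For one semigroup with $T_*>1$, every finite nonnegative measure on $[0,1)$ vanishing near $t=0$ occurs.

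The finite dimensional regularity theory goes back to Hager [10]; see also [1, 7, 9]. The closest infinite dimensional work we know is that of Bonnans and Jaisson [2], who carry the analysis of first order constraints over to a parabolic equation. Improved regularity for elliptic problems with pointwise constraints is obtained in [4]. Convexity properties of $\|S(t)x\|$ are studied, apart from control theory, in [11]. We know of no earlier necessary and sufficient condition on the semigroup for absolute continuity of the multiplier.

Our main tool is Stein's principle [12] that almost everywhere finiteness and translation invariance imply a weak type inequality. We adapt his method of random translates to the quadratic map $x\mapsto E_x$. The maximal functions are of Calderón's type [3], with the exceptional sets introduced by John and Strömberg [13]. To pass from free orbits to controlled ones we use a dyadic decomposition in the spirit of Christ and Kiselev [5].

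Section 2 contains the notation and the optimality conditions. Section 3 relates $T_*$ to a maximal inequality. Sections 4 and 5 treat (1.1) and (1.2), and section 6 gives applications. Two technical proofs are collected in section 7.

## 2. Preliminaries

### 2.1. Notation

- $|F|$ is the Lebesgue measure of $F\subset\mathbb R$. The letter $J$ denotes a compact interval, and $Q$ a nonempty bounded open interval.
- $E_{x,y}(t)=\langle S(t)x,S(t)y\rangle$, so that $E_x=E_{x,x}$.
- For a continuous real function $\Psi$ and $0\le\eta<1$,
$$\delta_\eta(\Psi;Q)=\inf\Big\{\sup_F|\Psi-\ell|:\ \ell\text{ affine},\ F\subset Q\text{ measurable},\ |Q\setminus F|\le\eta|Q|\Big\}.$$
This quantity is 1-Lipschitz in $\Psi$ for the uniform norm, and
$$\delta_{\eta+\eta'}(\Psi+\Phi;Q)\le\delta_\eta(\Psi;Q)+\delta_{\eta'}(\Phi;Q).\tag{2.1}$$
- For $t$ interior to $J$,
$$M_J^\eta\Psi(t)=\sup_{t\in Q\subset J}\frac{\delta_\eta(\Psi;Q)}{|Q|^2},\qquad M_J=M_J^0 .$$
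The sets $\{M_J^\eta\Psi>\lambda\}$ are open, and $M_J$ is sublinear.
- For $f\ge0$ on $J$, $[f]=\sup_{\lambda>0}\lambda|\{f>\lambda\}|$. Splitting $\lambda$ in proportion to the numbers $[f_i]^{1/2}$ gives
$$\Big[\sum_i f_i\Big]^{1/2}\le\sum_i[f_i]^{1/2}.\tag{2.2}$$
- We call $f\ge 0$ *thin* if $\lambda|\{f>\lambda\}|\to0$ as $\lambda\to\infty$. Bounded functions and finite sums of thin functions are thin. So is $f$ if, for each $\varepsilon>0$, we have $f\le f_1+f_2$ with $f_1$ thin and $[f_2]\le\varepsilon$.

Recall that a primitive of a function of bounded variation is twice differentiable almost everywhere.

### 2.2. Assumptions

Throughout, $X\ne\{0\}$ and $S$ is a strongly continuous contraction semigroup. In section 5 we also assume

**(D)** $\mathbb A=\mathbb A_0-D$, where $\mathbb A_0$ is skew-adjoint and $D$ is bounded, self-adjoint and nonnegative.

In that case $S$ extends to a group and $\mathbb A+\mathbb A^*=-2D$.

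### 2.3. Optimality conditions

We use the following standard multiplier rule [14]. Let $F$ and $G$ be $C^1$ maps from a Hilbert space into $\mathbb R$ and $C(I)$ respectively, and let $u$ minimize $F$ subject to $G\le0$. If $G(u)+G'(u)v<0$ on $I$ for some $v$, then $F'(u)+G'(u)^*\mu=0$ for a finite measure $\mu\ge0$ carried by $\{G(u)=0\}$.

**Proposition 2.1.** *For all data in $\mathcal D$, both problems have optimal pairs. With each optimal pair $(x,u)$ is associated a unique finite measure $\mu\ge0$, carried by $\mathcal C$, such that the following holds for a.e. $t$. In the case (1.1),*

$$-u(t)=\langle x(1)-x_D,x(1)\rangle+\int_t^1\langle x-x_d,x\rangle\,ds+\mu([t,1]).\tag{2.3}$$

*In the case (1.2), $u=-z$, where*

$$z(t)=S(1-t)^*(x(1)-x_D)+\int_t^1S(s-t)^*(x-x_d)\,ds+\int_{[t,1]}S(s-t)^*x\,d\mu,\tag{2.4}$$

*and consequently*

$$-\langle u(t),x(t)\rangle=\langle x(1)-x_D,x(1)\rangle+\int_t^1\big(\langle x-x_d,x\rangle+\|u\|^2\big)ds+\mu([t,1]).\tag{2.5}$$

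*For (1.2) the optimal pair is unique, and these conditions are also sufficient for an admissible pair to be optimal.*

*Proof.* The control $u=0$ is admissible. The solution of (1.1) is $x=e^wS(\cdot)x_0$ with $w(t)=\int_0^tu$, so existence follows from the compact embedding $H^1(I)\subset C(I)$. For (1.2) the problem is strongly convex, which gives existence, uniqueness and sufficiency.

Apply the multiplier rule to $G(u)=\frac12(\|x(\cdot)\|^2-1)$, with $v=-1$ for (1.1) and $v=-u$ for (1.2). This gives (2.3) and (2.4). To obtain (2.5), pair (2.4) with $x(t)$, substitute $S(s-t)x(t)=x(s)-\int_t^sS(s-r)u(r)\,dr$, and use Fubini's theorem. Since $0\notin\mathcal C$, each of (2.3) and (2.5) determines $\mu$. □

**Remark 2.2.** These problems fall under [8, Theorem 4.2]. An optimal control is bounded, so it remains optimal when the controls are confined to a ball of radius greater than $\max\{2,\|u\|_\infty\}$. The running cost, cut off for $\|x\|\ge2$, can be added as a state variable.

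The unit ball is invariant under $S$. If $\|x\|\le1+\eta$ and $\|S(\tau)x\|\ge1-\eta$, then
$$\|x-S(\tau)^*S(\tau)x\|^2\le\|x\|^2-\|S(\tau)x\|^2\le4\eta .$$
Thus, in the notation of [8], $\Sigma_\eta(x;v)=\langle x,v\rangle+O(\sqrt\eta\,\|v\|)$ on $\partial^\eta K$. The inward pointing condition [8, (2.8)] therefore holds with the velocity $\bar v=-x$. The normality condition holds because $\|x_0\|<1$. The normal minimum principle reduces to (2.3) or (2.4), and its measure is $\gamma=x\mu$.

## 3. The critical time and a maximal inequality

For $J\subset[0,\infty)$ consider the property

$$\exists\,C>0\ \text{ such that }\ [M_JE_x]\le C\|x\|^2\quad\forall\,x\in X.\tag{3.1}$$

**Proposition 3.1.** *Assume (3.1) on $J$. Then, for some $C'$,*

$$[M_JE_{x,y}]\le C'\|x\|\,\|y\|\qquad\forall\,x,y\in X.\tag{3.2}$$

*Moreover, for every $x$, the function $M_JE_x$ is thin and $E_x$ is twice differentiable a.e. in $J$.*

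*Proof.* For unit vectors, (3.2) follows from $4E_{x,y}=E_{x+y}-E_{x-y}$ and (2.2). Homogeneity gives the general case.

Choose $x_n\to x$ with $x_n$ in the domain of $\mathbb A^2$. Then $E_{x_n}$ is of class $C^2$, so $M_JE_{x_n}$ is bounded. The function $\Psi_n=E_x-E_{x_n}=E_{x-x_n,x+x_n}$ satisfies $[M_J\Psi_n]\to0$. Hence $M_JE_x$ is thin.

Suppose $m=M_J\Psi_n(t)<\infty$. The slopes of the best affine approximations of $\Psi_n$ on $(t-2^{-j},t+2^{-j})$ change by at most $Cm2^{-j}$ from $j$ to $j+1$. They converge to some $p$, and
$$|\Psi_n(\tau)-\Psi_n(t)-p(\tau-t)|\le Cm(\tau-t)^2$$
near $t$, with $C$ an absolute constant. Therefore $E_x'(t)$ exists. The upper and lower limits of
$$\frac{E_x(\tau)-E_x(t)-E_x'(t)(\tau-t)}{(\tau-t)^2}\qquad\text{as }\tau\to t$$
are finite and differ by at most $2CM_J\Psi_n(t)$. Along a subsequence, this bound tends to zero almost everywhere. □

We say that a continuous function $\Psi$ is *rough on* $(0,T)$ if $|\{t\in Q:\Psi(t)=H(t)\}|=0$ whenever $Q\subset(0,T)$ and $H$ is continuous and twice differentiable a.e. in $Q$.

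**Proposition 3.2.** *Suppose that (3.1) fails on $J=[a,b]$, with $a>0$. Let $\xi:[0,\infty)\to X$ be continuous. Then $\|\xi(\cdot)+S(\cdot)y\|^2$ is rough on $(0,a)$ for all $y$ in a residual subset of $X$.*

The proof is given in section 7.

**Corollary 3.3.**

(i) *Property (3.1) holds on every $[a,b]$ with $a>T_*$.*

(ii) *For every continuous $\xi:[0,\infty)\to X$ there is a residual set $\mathcal G(\xi)\subset X$ such that $\|\xi(\cdot)+S(\cdot)y\|^2$ is rough on $(0,T_*)$ for all $y\in\mathcal G(\xi)$.*

*Proof.* Let $T'$ be the supremum of those $a>0$ for which (3.1) fails on some $[a,b]$, with $T'=0$ if there are none. With $T'$ in place of $T_*$, (i) holds by definition, and (ii) follows from Proposition 3.2 by a countable intersection.

Proposition 3.1 gives $T_*\le T'$. A rough function cannot be twice differentiable a.e. in any interval, as one sees by taking $H=\Psi$. Hence (ii) with $\xi=0$ gives $T_*\ge T'$. □

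The next lemma connects maximal functions with multipliers.

**Lemma 3.4.** *Let $\Psi\le H$ be continuous functions on $J$. Suppose that $H''=\varphi-\nu$ in the sense of distributions, where $\varphi\in L^1(J)$ and $\nu\ge0$ is a finite measure carried by $\{\Psi=H\}$. If $M_J\Psi$ is thin, then $\nu$ is absolutely continuous in the interior of $J$.*

*Proof.* Let $\Phi''=\varphi$. Since $\delta_0(\Phi;Q)\le|Q|\int_Q|\varphi|$, the function $M_J\Phi$ is bounded by the Hardy–Littlewood maximal function of $\varphi$, which is thin. Subtracting $\Phi$ from $\Psi$ and $H$, we may assume $\varphi=0$.

If $\Psi(t)=H(t)$ and $Q=(t-2h,t+2h)\subset J$, then

$$\begin{aligned}4\delta_0(\Psi;Q)&\ge2\Psi(t)-\Psi(t-2h)-\Psi(t+2h)\\&\ge2H(t)-H(t-2h)-H(t+2h)\\&=\int(2h-|s-t|)_+\,d\nu(s)\ \ge\ h\,\nu([t-h,t+h]).\end{aligned}\tag{3.3}$$

Let $Z\subset\{\Psi=H\}$ be a compact null set in the interior of $J$. Choose open sets $V_\lambda\supset Z\cup\{M_J\Psi>\lambda\}$ with $\lambda|V_\lambda|\to0$ as $\lambda\to\infty$. Let $V$ be a component of $V_\lambda$ containing a point $t\in Z$, and put $h=|V|$.

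For large $\lambda$, independently of $V$, the interval $Q=(t-2h,t+2h)$ lies in $J$. It is not contained in $V_\lambda$, so $\delta_0(\Psi;Q)\le16\lambda h^2$. By (3.3), $\nu(V)\le64\lambda|V|$. Summing over these components gives $\nu(Z)\le64\lambda|V_\lambda|\to0$. □

## 4. A dichotomy for multiplicative controls

**Theorem 4.1.** *Let $S$ be any contraction semigroup on $X$, and consider problem (1.1), (1.3), (1.4).*

(i) *If $T_*<1$, then for all data in $\mathcal D$ and every optimal pair, $\mu$ is absolutely continuous on $(T_*,1)$.*

(ii) *There is a residual set $\mathcal G\subset X$, depending only on $S$, such that for all data in $\mathcal D$ with $x_0\in\mathcal G$ and every optimal pair, $|\mathcal C\cap(0,T_*)|=0$. In particular $\mu$ is singular on $I\cap(0,T_*)$.*

(iii) *Let $x_0\in\mathcal G$ with $\|x_0\|<1$, let $x_D\in X$, and let $Q\subset(0,\min\{T_*,1\})$. There is a bounded target $x_d$ such that $\mu(Q)>0$ for every optimal pair.*

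*Proof.* Write $E=E_{x_0}$, $w(t)=\int_0^tu$ and $H=e^{-2w}$. The constraint reads $E\le H$, and $\mathcal C=\{E=H\}$. By (2.3),
$$H''=\big(4u^2-2\langle x-x_d,x\rangle\big)H-2H\mu .$$
For $T_*<a<1$, the function $M_{[a,1]}E$ is thin by Corollary 3.3(i) and Proposition 3.1. Lemma 3.4 gives (i).

Since $H'$ has bounded variation, $H$ is twice differentiable a.e. Hence (ii) holds with $\mathcal G=\mathcal G(0)$.

For (iii), note that $c=\int_QE>0$, because a rough function does not vanish on an interval. Take $x_d=\theta\,\mathbf 1_QS(\cdot)x_0$ with $\theta\ge1$. Comparing an optimal control with the zero control gives
$$\frac12\int_0^1u^2-\theta\int_Qe^wE\le C-c\theta,$$
with $C$ independent of $\theta$. Since $e^wE=\|x\|\,\|S(\cdot)x_0\|\le1$, we obtain $\|u\|_{L^2}=O(\sqrt\theta)$ and $\int_Qe^wE\ge c-C/\theta$.

Fix $\phi\in C_c^\infty(Q)$ with $0\le\phi\le1$ and $\int_Q(1-\phi)\le c/2$. By (2.3),
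$$\int\phi\,d\mu=-\int u\phi'-\int\phi\|x\|^2+\theta\int\phi\,e^wE\ \ge\ \frac{c\theta}2-O(\sqrt\theta).$$
This is positive for large $\theta$. □

## 5. A zero-one law for additive controls

A trajectory of (1.2) is no longer a multiple of one free orbit. We first extend the maximal inequality to controlled trajectories.

**Lemma 5.1.** *Assume (D) and $T_*<\infty$. Then $T_*=0$. Moreover, let $x$ solve (1.2) with $u\in L^\infty(I,X)$, and put*
$$\Psi(t)=-2\int_0^t\langle Dx,x\rangle\,ds .$$
*Then $M_I\Psi$ is thin and*

$$[M_I\Psi]\le C\big(\|x(0)\|+\|u\|_\infty\big)^2,\tag{5.1}$$

*where $C$ depends only on $\mathbb A$.*

This lemma is also proved in section 7.

**Lemma 5.2.** *The optimal pair of (1.2), (1.3), (1.4) is a continuous function of the data, from $\mathcal D$ into $C(I,X)\times L^2(I,X)$.*

*Proof.* Let $d_n\to d$ in $\mathcal D$, with optimal controls $u_n$ and $u$. For $0<\theta<1$, the control $(1-\theta)u$ produces from $x_0$ a trajectory of norm at most $1-\theta(1-\|x_0\|)$. It is therefore admissible for $d_n$ when $n$ is large. Letting $\theta\to0$, we see that the upper limit of the optimal values does not exceed the value for $d$.

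So $(u_n)$ is bounded, and each weak cluster point is admissible and optimal for $d$. Thus $u_n\rightharpoonup u$. The three terms of (1.4) are weakly lower semicontinuous and their sum converges. Hence $\|u_n\|_{L^2}\to\|u\|_{L^2}$, the controls converge strongly, and the trajectories converge uniformly. □

**Theorem 5.3.** *Assume (D), and consider problem (1.2), (1.3), (1.4). The multiplier never has an atom in $[0,1)$, and exactly one of the following holds.*

(i) *$T_*=0$, and $\mu$ is absolutely continuous on $[0,1)$ for all data in $\mathcal D$.*

(ii) *$T_*=\infty$, and for all data in a residual subset of $\mathcal D$ we have $|\mathcal C|=0$, so that $\mu$ is singular.*

*In either case, for each $Q\subset(0,1)$, the data with $\mu(Q)>0$ form a nonempty open subset of $\mathcal D$.*

*Proof.* With $\Psi$ as in Lemma 5.1, the energy identity gives
$$1-\|x(t)\|^2=H(t)-\Psi(t),\qquad H(t)=1-\|x_0\|^2-2\int_0^t\langle u,x\rangle\,ds.$$
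By (2.5), $H''=\varphi-2\mu$ on $(0,1)$, with $\varphi\in L^1(I)$. Since $\Psi$ is of class $C^1$, an atom in $(0,1)$ would make the derivative of $H-\Psi$ jump downwards at a minimum point. This is impossible.

If $T_*<\infty$, Lemmas 5.1 and 3.4 give (i). It remains to prove the last assertion, and (ii) when $T_*=\infty$.

*Step 1: constructing optimal pairs.* Write the optimality conditions as

$$\dot x=\mathbb Ax-z,\qquad dz=-(\mathbb A^*z+k)\,dt-x\,d\mu,\tag{5.2}$$

where $k=x-x_d$ and $z$ is left continuous. Put $z(1+)=z(1)-\mu(\{1\})x(1)$. After multiplication of the unknowns by the unitary operators $e^{-t\mathbb A_0}$, system (5.2) has bounded coefficients. This justifies the product rules used below.

Conversely, let $(x,z,k,\mu)$ solve (5.2), with $k\in L^2(I,X)$, $\|x(0)\|<1$, $\|x\|\le1$, and $\mu\ge0$ carried by $\{\|x\|=1\}$. By Proposition 2.1, $(x,-z)$ is optimal, with multiplier $\mu$, for the data

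$$\big(x(0),\ x-k,\ x(1)-z(1+)\big).\tag{5.3}$$

*Step 2: nonzero multipliers.* By (2.5) and Lemma 5.2, the function $t\mapsto\mu([t,1])$ depends continuously on the data, in $L^1(I)$. The condition $\mu(Q)=0$ says that this function is a.e. constant on $Q$, so it is a closed condition.

To see that it can fail, take a unit vector $v$ in the domain of $\mathbb A^2$ and a smooth $\phi:I\to[0,1]$ with $\phi(0)=0$ and $\phi=1$ on a subinterval $Q'$ of $Q$. Put $x=\phi v$, $z=\mathbb Ax-\dot x$ and $\mu=\mathbf 1_{Q'}dt$. Define $k$ by (5.2) and apply Step 1.

*Step 3: a rough perturbation.* From now on $T_*=\infty$. By Lemma 5.2, an open set containing $\mathcal C$ also contains the contact sets for nearby data. So the data with $|\mathcal C|<1/n$ form an open set, and it suffices to prove that the data with $|\mathcal C|=0$ are dense.

Fix data in $\mathcal D$, with corresponding $(x,z,k,\mu)$. Let $\alpha\ge1$ be the solution of the Volterra equation
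$$\alpha(t)=1+\int_{[0,t]}(t-s)\alpha(s)\,d\mu(s),$$
so that $d\alpha'=\alpha\,d\mu$. Extend $x/\alpha$ as a constant for $t\ge1$. For small $y\in\mathcal G(x/\alpha)$ put
$$\xi=x+\alpha S(\cdot)y,\qquad\zeta=z-\alpha'S(\cdot)y,\qquad\kappa=k-2\alpha'DS(\cdot)y.$$
Since $\mathbb A+\mathbb A^*=-2D$, the quadruple $(\xi,\zeta,\kappa,\mu)$ solves (5.2). However, $\xi$ may violate the constraint.

*Step 4: restoring the constraint.* Let $w$ minimize
$$\frac12\int_0^1w'^2\,dt-\int_Iw\,d\mu$$
over all $w\in H^1(I)$ with $w(0)=0$ and $e^w\|\xi\|\le1$. For each fixed $\varepsilon>0$, the function $-\varepsilon t$ is admissible once $y$ is small, so a minimizer exists. As in Proposition 2.1, the multiplier rule gives a measure $\tilde\mu\ge0$, carried by $\{e^w\|\xi\|=1\}$, such that

$$w'(t)=\mu([t,1])-\tilde\mu([t,1]).\tag{5.4}$$

Comparison with $-\varepsilon t$ yields
$$\frac12\int_0^1w'^2\,dt\le\frac{\varepsilon^2}2+\varepsilon\mu(I)-\int_I\log\|\xi\|\,d\mu .$$
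The last integral tends to zero with $y$, because $\|x\|=1$ on the support of $\mu$. Hence $w\to0$ in $H^1(I)$ as $y\to0$.

In particular, $\mu$ and $\tilde\mu$ vanish on a fixed interval $[0,t_0]$ for small $y$. On that interval $w'=\mu(I)-\tilde\mu(I)$, so $\tilde\mu(I)$ stays bounded. By (5.4), so does $\|w'\|_\infty$.

Now set
$$\tilde x=e^w\xi,\qquad\tilde z=e^w(\zeta-w'\xi),\qquad\tilde k=e^w\big(\kappa-2w'\zeta+w'^2\xi-2w'D\xi\big).$$
The product rule and $dw'=\tilde\mu-\mu$ show that $(\tilde x,\tilde z,\tilde k,\tilde\mu)$ solves (5.2), with $\tilde z(1+)=e^{w(1)}\zeta(1+)$. By Step 1, $\tilde x$ is optimal for the corresponding data (5.3).

As $y\to0$, we have $\tilde x\to x$ uniformly, $\tilde k\to k$ in $L^2(I,X)$, and $\tilde z(1+)\to z(1+)$. So these data converge to the original ones. Finally, the contact set of $\tilde x$ is the set where
$$\big\|x(t)/\alpha(t)+S(t)y\big\|^2=e^{-2w(t)}\alpha(t)^{-2}.$$
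The left side is rough, and the right side is twice differentiable a.e. This set is therefore null. □

## 6. Applications to controlled PDEs

If $\mathbb A$ is bounded or $S$ is analytic, then $E_x$ is smooth on $(0,\infty)$ and $T_*=0$. This includes the heat equation. The same value is obtained when all the functions $\|S(\cdot)x\|$ are logarithmically convex, as in [11]. The following examples lie outside the reach of analytic smoothing. Complex $L^2$ spaces are regarded as real Hilbert spaces.

**Example 6.1** (*The Schrödinger equation in the whole space*). Let $X=L^2(\mathbb R^N,\mathbb C)$ and $\mathbb A=i\Delta-a$, with $0\le a\in C_c^\infty(\mathbb R^N)$. Then $T_*=0$.

The local smoothing estimate [6] states that, for $\chi\in C_c^\infty(\mathbb R^N)$ and $T>0$,
$$\int_0^T\|\chi e^{it\Delta}x\|_{H^{1/2}}^2\,dt\le C\|x\|^2 .$$
By Duhamel's formula and Minkowski's inequality, it also holds for $S$. Take $\chi=1$ near the support of $a$. For $x\in H^4$ and $v=S(t)x$,
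$$E_x''(t)=4\int a^2|v|^2-4\,\mathrm{Im}\int\bar v\,\nabla a\cdot\nabla v,$$
so that $|E_x''(t)|\le C\|\chi v\|_{H^{1/2}}^2$. Thus the variation of $E_x'$ on $[0,T]$ is at most $C\|x\|^2$. Since $E_x'=-2\int a|S(\cdot)x|^2$ depends continuously on $x$ in the uniform norm, the bound extends to all $x\in X$.

Hence $T_*=0$. For both control systems, all multipliers are absolutely continuous on $[0,1)$.

**Example 6.2** (*The Schrödinger equation on a torus*). Let $X=L^2((\mathbb R/2\pi\mathbb Z)^N,\mathbb C)$ and $\mathbb A=i\Delta-a$, where $a\ge0$ is bounded and not a.e. constant. Then $T_*=\infty$.

Choose $m\in\mathbb Z^N\setminus\{0\}$ with $c=\int a(\mathbf y)e^{im\cdot\mathbf y}d\mathbf y\ne0$, and put
$$x_n(t)=e^{it\Delta}\big(e^{inm\cdot\mathbf y}+e^{i(n+1)m\cdot\mathbf y}\big),\qquad\omega_n=(2n+1)|m|^2.$$
The functions $x_n$ solve (1.2) with the uniformly bounded controls $ax_n$, and
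$$\langle ax_n(t),x_n(t)\rangle=2\int a+2\,\mathrm{Re}\,(ce^{-i\omega_nt}).$$
So the function $\Psi$ of Lemma 5.1 is an affine function plus a sinusoid of frequency $\omega_n$ and amplitude $4|c|/\omega_n$. Testing on intervals of two periods gives $M_I\Psi\ge c'\omega_n$ on $(0,1)$ for large $n$, with $c'>0$ independent of $n$. Thus (5.1) fails, and Theorem 5.3(ii) applies, even when $a$ is analytic.

In the last two examples we fix $0<t_0<1$ and a smooth function $\psi\ge0$ on $I$ with $\psi(0)=1$ and $\psi=0$ on $[t_0,1]$.

**Example 6.3** (*Transport into an absorbing medium*). Let $X=L^2(\mathbb R)$, let $\mathbb A_0=\partial_s$, and let $D$ be multiplication by $\mathbf 1_{(-\infty,0)}$. The function $P=\langle DS(\cdot)x_0,S(\cdot)x_0\rangle$ satisfies

$$E_{x_0}'=-2P,\qquad P'(t)+2P(t)=x_0(t)^2 .\tag{6.1}$$

Hence $T_*=0$. We claim that *every $f\in L^1(I)$ with $f\ge0$ and $f=0$ on $[0,t_0]$ is the density of a multiplier for (1.2), with a bounded target $x_d$.*

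Choose $n$ with $\int_I(f-n)_+\le1$. Define $\omega$ by $\omega''=(f-n)_+$, $\omega(0)=1$ and $\omega'(0)=0$. The function $(1-\omega')e^{-2\omega}$ is nonnegative, nonincreasing and absolutely continuous. So there is an $x_0$, vanishing on $(-\infty,0)$, with
$$\int_t^\infty x_0^2=(1-\omega'(t))e^{-2\omega(t)},\qquad t\in I .$$
By (6.1), $P=\omega'e^{-2\omega}$ and $E_{x_0}=e^{-2\omega}$ on $I$.

Put $w=\omega-\psi$, $x=e^wS(\cdot)x_0$ and $z=-w'x$. Then $\|x\|=e^{-\psi}$, and (5.2) holds with $\mu=f\,dt$ and
$$k=(w''-f+w'^2)x-2w'Dx .$$
This function is bounded, so Step 1 of the proof of Theorem 5.3 gives the claim. In particular, Theorem 5.3(i) cannot be improved to $L^p$ regularity for any $p>1$, even for bounded targets.

**Example 6.4** (*Transport with outflow*). Let $X=L^2(0,L)$ and $(S(t)x)(s)=x(s+t)$, where $x$ is extended by zero. Then $E_x$ vanishes after time $L$, and $E_x(t)=\int_t^Lx^2$ for $t\le L$. The choice $x(s)^2=1+\cos ns$, with $n\to\infty$, violates (3.1) on every $J\subset(0,L)$. By Corollary 3.3(i), $T_*=L$. Thus every value in $[0,\infty]$ is a critical time.

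Let $L>1$. We claim that *every finite measure $\nu\ge0$ on $[t_0,1)$ is the restriction to $[0,1)$ of a multiplier for (1.1), with a continuous target $x_d$.*

Put $c=\max|\psi'|$ and
$$\bar w(t)=ct+\int(t-s)_+\,d\nu(s).$$
Since $\bar w+\psi$ is Lipschitz and nondecreasing, there is an $x_0$ with $E_{x_0}=e^{-2(\bar w+\psi)}$ on $I$. The trajectory $\bar x=e^{\bar w}S(\cdot)x_0$ has norm $e^{-\psi}$. Take $x_d=\bar x$ and $x_D=(1+\theta)\bar x(1)$.

Every admissible trajectory has the form $e^v\bar x$, with $v(0)=0$ and $v\le0$ on $[t_0,1]$. Put $r=-v(1)\ge0$ and $c_1=c+\nu([t_0,1))$. Integration by parts gives $\int\bar w'v'\ge-c_1r$. So the cost of $e^v\bar x$ exceeds that of $\bar x$ by at least
$$-c_1r+\frac{r^2}2+\theta(1-e^{-r}).$$
For $\theta\ge c_1e^{2c_1}$ this is nonnegative, as one checks separately for $r\le2c_1$ and $r\ge2c_1$. Hence $\bar x$ is optimal, and (2.3) gives $\mu=\nu$ on $[0,1)$.

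## 7. Proofs of Proposition 3.2 and Lemma 5.1

A function may be far from affine on an interval and still agree with an affine function on most of it. To prove roughness we therefore need $M_J^\eta$ with $\eta>0$. The following lemma shows that this does not affect weak type estimates.

**Lemma 7.1.** *For every continuous $\Psi$ on $J$, we have $[M_J\Psi]\le300\,[M_J^{1/8}\Psi]$.*

*Proof.* Fix $Q\subset J$. Let $\beta_n$ be the maximum of $\delta_{1/8}(\Psi;Q')$ over the $2^n$ dyadic subintervals $Q'$ of $Q$ of generation $n$. We claim that

$$\delta_0(\Psi;Q)\le6\sum_{n\ge0}\beta_n.\tag{7.1}$$

Let $\varepsilon>0$ and $\beta_n'=\beta_n+\varepsilon2^{-n}$. For each $Q'$ of generation $n$, choose an affine $\ell_{Q'}$ with $|\Psi-\ell_{Q'}|\le\beta_n'$ on $Q'$ outside a set of measure at most $|Q'|/8$.

An affine function bounded by $\beta$ on a subset filling half of an interval is bounded by $3\beta$ on the whole interval. If $Q''$ is a half of $Q'$, the two exceptional sets cover at most $3/8$ of $Q''$. Hence
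$$|\ell_{Q'}-\ell_{Q''}|\le3(\beta_n'+\beta_{n+1}')\quad\text{on }Q''.$$
The same observation gives $\sup_{Q'}|\Psi-\ell_{Q'}|\le3(\beta_n'+\operatorname{osc}_{Q'}\Psi)$, which tends to zero as $n\to\infty$. Summing along nested dyadic intervals and letting $\varepsilon\to0$ proves (7.1).

Suppose now that $\delta_0(\Psi;Q)>\lambda|Q|^2$. By (7.1), $\beta_n>\lambda2^{-n/2}|Q|^2/24$ for some $n$. So some $Q'$ of generation $n$ lies in
$$V_n=\{M_J^{1/8}\Psi>2^{3n/2}\lambda/24\}.$$
Then $Q$ is contained in the concentric dilate, by the factor $3\cdot2^n$, of a component of $V_n$. Therefore
$$\lambda|\{M_J\Psi>\lambda\}|\le3\lambda\sum_n2^n|V_n|\le72\,[M_J^{1/8}\Psi]\sum_n2^{-n/2}.\qquad\square$$

*Proof of Proposition 3.2.* Write $\Psi_y=\|\xi(\cdot)+S(\cdot)y\|^2$. For an integer $n>1/a$, let $O_n(y)$ be the union of all $Q\subset(0,\infty)$ such that
$$|Q|<1/n\qquad\text{and}\qquad\delta_{1/24}(\Psi_y;Q)>n|Q|^2 .$$
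The set $\{(t,y):t\in O_n(y)\}$ is open. By Fatou's lemma, so is
$$\mathcal U_n=\{y\in X:\ |(0,a)\setminus O_n(y)|<2/n\}.$$

*Step 1: $\mathcal U_n$ is dense.* Fix $y_*\in X$, an integer $m>4an$, and $\varepsilon>0$. By Lemma 7.1, (3.1) also fails with $M_J^{1/8}$ in place of $M_J$. After rescaling, we find $v\in X$ such that
$$F=\{M_J^{1/8}E_v>3n\}\qquad\text{satisfies}\qquad\|v\|^2<\varepsilon|F| .$$
Each point of $F$ lies in an interval $Q\subset J$ with

$$\delta_{1/8}(E_v;Q)>3n|Q|^2.\tag{7.2}$$

Since $0\le E_v<\varepsilon b$, all these intervals are shorter than $1/n$ when $\varepsilon$ is small.

Let $N=\lceil mb/|F|\rceil$. Take independent random variables $s_1,\dots,s_N$, uniform on $[0,b]$, and $\theta_1,\dots,\theta_N$, uniform on $\{-m,\dots,m\}$. Put
$$Y=y_*+\sum_{j=1}^N\theta_jS(s_j)v .$$
The $\theta_j$ are centered, so

$$\mathbb E\|Y-y_*\|^2\le m^2N\|v\|^2\le2m^3b\,\varepsilon.\tag{7.3}$$

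Fix $t\in(1/n,a)$. Since $F-t\subset[0,b]$, the probability that no $t+s_j$ belongs to $F$ is
$$(1-|F|/b)^N\le e^{-m}\le1/m .$$
Now condition on values of $s_1,\dots,s_N$ for which $t+s_j\in F$ for some $j$. Fix such a $j$, and condition also on all $\theta_i$ with $i\ne j$. Choose $Q\ni t+s_j$ satisfying (7.2), and let $Q'=Q-s_j$. Then $t\in Q'\subset(0,\infty)$.

The function $\Psi_Y$ is a quadratic polynomial in $\theta_j$, with leading coefficient $E_v(\cdot+s_j)$. This coefficient is a linear combination of the values of the polynomial at any three distinct integers, with weights of modulus at most one. If three values of $\theta_j$ gave $\delta_{1/24}(\Psi_Y;Q')\le n|Q'|^2$, then (2.1) would contradict (7.2). So at most two values do, and
$$\mathbb P\big(t\notin O_n(Y)\big)\le\frac1m+\frac2{2m+1}\le\frac2m .$$

By Fubini's theorem and Markov's inequality, $\mathbb P(Y\notin\mathcal U_n)\le2an/m<1/2$. By (7.3), for small $\varepsilon$ the vector $Y$ lies in any prescribed neighbourhood of $y_*$ with probability greater than $1/2$. That neighbourhood therefore meets $\mathcal U_n$.

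*Step 2: roughness.* Let $y$ belong to the residual set $\bigcap_n\mathcal U_n$. The sets $O_n(y)$ decrease with $n$, so each of them has full measure in $(0,a)$.

Suppose that $\Psi_y=H$ on a set $Z\subset(0,a)$ of positive measure, with $H$ as in the definition of roughness. Choose a density point $t$ of $Z$ which belongs to every $O_n(y)$ and at which $H$ is twice differentiable. For all sufficiently short $Q\ni t$ we have $|Q\setminus Z|\le|Q|/24$. On $Q\cap Z$, the function $\Psi_y$ differs from the tangent to $H$ at $t$ by at most $C|Q|^2$, with $C$ independent of $Q$. Thus $\delta_{1/24}(\Psi_y;Q)\le C|Q|^2$. This contradicts $t\in O_n(y)$ for large $n$. □

*Proof of Lemma 5.1.* By Corollary 3.3(i), (3.1) holds on some interval $[a,a+1]$. Since $S$ is a group,
$$E_x(c+t)=E_{S(c-a)x}(a+t),$$
so (3.1) holds on $[c,c+1]$ for every $c\ge0$. Proposition 3.1 gives $T_*=0$, and it also applies on $I$. We write $M=M_I$.

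*Step 1: finite families.* For finite families $(p_i)$ and $(q_j)$ in $X$, we claim that

$$\Big[\max_{i,j}ME_{p_i,q_j}\Big]\le4C'\Big(\sum_i\|p_i\|^2\Big)^{1/2}\Big(\sum_j\|q_j\|^2\Big)^{1/2}.\tag{7.4}$$

We use the classical randomization of Marcinkiewicz and Zygmund. Let $p=\sum\epsilon_ip_i$ and $q=\sum\epsilon_j'q_j$, with independent random signs. When the other signs are fixed, $E_{p_i,q_j}$ is the average of $\epsilon_i\epsilon_j'E_{p,q}$ over the four choices of $(\epsilon_i,\epsilon_j')$. Hence, for each $t$, with probability at least $1/4$,
$$ME_{p,q}(t)\ge\max_{i,j}ME_{p_i,q_j}(t).$$
Fubini's theorem and (3.2) bound the left side of (7.4) by $4C'\,\mathbb E(\|p\|\,\|q\|)$. The Cauchy–Schwarz inequality completes the proof of (7.4).

*Step 2: freezing the orbit.* Put
$$y(t)=S(-t)x(t)=x(0)+\int_0^tS(-s)u(s)\,ds .$$
Both the supremum and the Lipschitz constant of $y$ are bounded by some $L\le C(\|x(0)\|+\|u\|_\infty)$. For $t,\tau\in I$,
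$$\Psi'(\tau)=-2\langle DS(\tau)y(\tau),S(\tau)y(\tau)\rangle,\qquad E_{y(t)}'(\tau)=-2\langle DS(\tau)y(t),S(\tau)y(t)\rangle .$$
These differ by at most $4\|D\|L^2|\tau-t|$. Consequently

$$M\Psi(t)\le(ME_{y(t)})(t)+4\|D\|L^2.\tag{7.5}$$

*Step 3: dyadic decomposition.* For $0<t<1$ let $y_n(t)=y(2^{-n}\lfloor2^nt\rfloor)$. Put $\Delta_0=y_0$ and $\Delta_n=y_n-y_{n-1}$ for $n\ge1$. The function $\Delta_n$ takes at most $2^n$ values, each of norm at most $L2^{-n}$. By (7.4), the functions
$$f_{n,m}(t)=(ME_{\Delta_n(t),\Delta_m(t)})(t)$$
satisfy $[f_{n,m}]\le4C'L^22^{-(n+m)/2}$.

For each $t$, the series $\sum_{n,m}E_{\Delta_n(t),\Delta_m(t)}$ converges to $E_{y(t)}$ uniformly on $I$. Hence, for every $N\ge0$,
$$(ME_{y(t)})(t)\le(ME_{y_N(t)})(t)+R_N(t),\qquad R_N=\sum_{\max\{n,m\}>N}f_{n,m}.$$
By (2.2), $[R_N]\le CL^22^{-N/2}$. Taking $N=0$ and using (3.1) and (7.5), we obtain (5.1).

For each $N$, the function $y_N$ takes finitely many values, so $t\mapsto(ME_{y_N(t)})(t)$ is thin by Proposition 3.1. Since $[R_N]\to0$, (7.5) shows that $M\Psi$ is thin. □
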